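# The Least Tensor Order of a Linear Copositive Reformulation of the Standard Multi-Quadratic Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard quadratic optimization problem is exactly a linear program over the cone of completely positive matrices. For the Standard Multi-Quadratic Optimization Problem (StMQP), posed on a product of $d$ simplices with $n_1,\dots,n_d\ge2$ vertices, the corresponding matrix reformulation is only multi-linear. We ask which order of copositive tensors is needed to make it linear. A reformulation may use finitely many positive semidefinite matrices, copositive tensors and completely positive tensors of arbitrary dimensions. Its structure must depend only on $(n_1,\dots,n_d)$, and the data must enter linearly. We prove that the least order is two if $d=1$, three if $d=2$ and $n_1=n_2=2$, and four in every other case. The main tools are a reduction of reformulations of order at most three to copositive forms in finitely many monomials, and explicit bi-quadratic forms which show that no such reduction exists.

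**Key words:** *standard multi-quadratic optimization, copositive programming, completely positive tensor, conic reformulation, lifts of convex cones*

**Mathematics Subject Classification:** *90C26, 90C22, 15A69, 14P10*

## 1 Introduction

Fix integers $2\le n_1\le\cdots\le n_d$, and call $\mathbf n=(n_1,\dots,n_d)$ the *format*. The Standard Multi-Quadratic Optimization Problem (StMQP) of Ling, Zhang and Qi [12] is

$$
\begin{array}{rl}
p_{\mathcal A}^{\min}=\min & p_{\mathcal A}(x^{(1)},\dots,x^{(d)}):=\mathcal A\bullet\left(x^{(1)}x^{(1)\top}\otimes\cdots\otimes x^{(d)}x^{(d)\top}\right)\\
\text{s.t.} & x^{(k)}\in\Delta_{n_k},\quad k=1,\dots,d.
\end{array}\tag{1.1}
$$

Here $\Delta_n$ is the standard simplex in $\mathbb R^n$, and the tensor $\mathcal A=(a_{i_1j_1\dots i_dj_d})$ is symmetric in each pair $i_kj_k$. The case $d=2$ is the standard bi-quadratic problem [5].

For $d=1$, Bomze et al. [4] showed that (1.1) is a linear program over the completely positive cone, and Burer [6] extended this to a large class of quadratic problems. For $d=2$, it is shown in [12] that

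$$
p_{\mathcal A}^{\min}=\min\left\{\mathcal A\bullet(X\otimes Y)\ \middle|\ \textstyle\sum X_{ij}=\sum Y_{kl}=1,\ X,Y\text{ completely positive}\right\}.\tag{1.2}
$$

This program is bi-linear, and hence not convex. The same paper obtains a linear completely positive program by treating $xy^\top$ as a point of one larger simplex, but that program is only a relaxation. Can some other lifting remove the bi-linearity exactly? If matrices do not suffice, which order of tensors is needed?

To make the question precise, let $\mathcal P_{\mathbf n}=\{\mathcal A\mid p_{\mathcal A}^{\min}\ge0\}$. Its dual cone $\mathcal M_{\mathbf n}$ is generated by the tensor products in (1.1). With $\mathcal E$ the all-ones tensor,

$$
p_{\mathcal A}^{\min}=\min\{\mathcal A\bullet\mathcal X\mid\mathcal X\in\mathcal M_{\mathbf n},\ \mathcal E\bullet\mathcal X=1\}=\max\{t\mid\mathcal A-t\mathcal E\in\mathcal P_{\mathbf n}\}.
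$$

Let $\mathcal K_N^r$ be the cone of *copositive* forms of degree $r$ in $N$ variables, that is, forms nonnegative on $\mathbb R_+^N$. We identify them with symmetric tensors of order $r$. The dual cone $(\mathcal K_N^r)^*$ of *completely positive* tensors is generated by $z^{\otimes r}$, $z\ge0$.

**Definition 1.1.** Let $r\ge2$. A *cone of order $r$* is a finite product of positive semidefinite cones and cones $\mathcal K_N^k$, $(\mathcal K_N^k)^*$, with $1\le k\le r$ and $N$ arbitrary. A closed convex cone $C$ has a *representation of order $r$* if $C$ or $C^*$ is the closure of $\pi(\mathcal K\cap\mathcal L)$, where $\mathcal K$ is a cone of order $r$, $\mathcal L$ is a linear subspace and $\pi$ is a linear map. The least such $r$ for $C=\mathcal P_{\mathbf n}$ is denoted by $\operatorname{ord}(\mathbf n)$.

This covers both usual shapes of an exact reformulation. Suppose that, for fixed affine $\mathcal L$ and $\pi$ and for all $\mathcal A$,

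$$
p_{\mathcal A}^{\min}=\inf\{\mathcal A\bullet\pi(W)\mid W\in\mathcal K\cap\mathcal L\}
\quad\text{or}\quad
p_{\mathcal A}^{\min}=\sup\{t\mid\mathcal A-t\mathcal E\in\pi(\mathcal K\cap\mathcal L)\}.
$$

In the first case $\pi(\mathcal K\cap\mathcal L)$ has the same support function as the compact base of $\mathcal M_{\mathbf n}$, so it is dense in that base. In the second case it is a convex subset of $\mathcal P_{\mathbf n}$ whose closure contains the boundary of $\mathcal P_{\mathbf n}$, so it is dense in $\mathcal P_{\mathbf n}$. Homogenizing with one nonnegative variable then gives a representation as in Definition 1.1. Neither attainment nor strict feasibility is assumed.

**Theorem 1.2.** *For every format $\mathbf n$,*

$$
\operatorname{ord}(\mathbf n)=\begin{cases}2,& d=1,\\ 3,& \mathbf n=(2,2),\\ 4,&\text{otherwise.}\end{cases}
$$

Thus the bi-linearity in (1.2) cannot be removed with matrices, even for two segments. From the format $(2,3)$ on, it cannot be removed with third order tensors either. By contrast, for $n_1,n_2\le4$ the program (1.2) is a bi-linear *semidefinite* program, by Diananda's theorem [8].

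Exact reformulations of polynomial problems over completely positive tensors and moment cones were developed in [1, 14]. Our upper bound four follows that approach, and we claim no novelty for it. Burer and Dong [7] retain order two for quadratically constrained problems by replacing the orthant with a more general cone; such cones lie outside Definition 1.1.

On the negative side, Scheiderer [17] found convex semialgebraic sets without semidefinite lifts. Bodirsky, Kummer and Thom [3] showed that $\mathcal K_N^2$ is such a set for $N\ge5$; see also [13]. Obstructions to lifts over products of small cones appear in [2, 16]. These results do not exclude lifts over copositive cones of unrestricted dimension.

The closest earlier result is [3, Theorem 3.15]. It states that the nonnegative polynomials with a given finite support have a semidefinite lift exactly when one substitution $x_i\mapsto x_i^D$ turns all of them into sums of squares. Our Theorem 3.3 is a counterpart of the necessity statement for cones of orders two and three. Its proof starts from the factorization principle of Gouveia, Parrilo and Thomas [10].

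We use the following notation. Products and inverses of positive vectors are taken componentwise. For a finite set $E\subset\mathbb Q^q$ and $\xi\in\mathbb R_{++}^q$, put $\xi^E=(\xi^e)_{e\in E}\in\mathbb R^E$. For a form $T$ on $\mathbb R^E$, put $\widehat T(\xi)=T(\xi^E)$. The *weight* of a monomial $z_{e_1}\cdots z_{e_r}$ is $e_1+\cdots+e_r$. We write $T(\cdot,\dots,\cdot)$ for the symmetric multi-linear form of $T$, and $\mathbf 1_e$ for a unit vector of $\mathbb R^E$.

Section 2 proves the upper bounds. Section 3 reduces representations of order at most three to copositive forms in monomials. Section 4 excludes order two for $d\ge2$, and Section 5 excludes order three beyond the format $(2,2)$. Section 6 contains final remarks.

## 2 Reformulations of Orders Three and Four

For $d=1$ we have $\mathcal P_{\mathbf n}=\mathcal K_{n_1}^2$, so $\operatorname{ord}(\mathbf n)=2$. In general, the rank-one condition can be imposed by one quartic equation.

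**Proposition 2.1.** *For every format, $\operatorname{ord}(\mathbf n)\le4$.*

*Proof.* Let $N=n_1\cdots n_d$, and regard $z\in\mathbb R^N$ as an $n_1\times\cdots\times n_d$ array. Let $R(z)$ be the sum of the squares of the $2\times2$ minors of its $d$ flattenings. For $z\ge0$, we have $R(z)=0$ exactly when $z=x^{(1)}\otimes\cdots\otimes x^{(d)}$ with all $x^{(k)}\ge0$. Define the linear map $\pi$ by

$$
\mathcal A\bullet\pi(z^{\otimes4})=\Big(\sum z_{i_1\dots i_d}\Big)^2\sum a_{i_1j_1\dots i_dj_d}\,z_{i_1\dots i_d}\,z_{j_1\dots j_d}.
$$

Since $R$ is nonnegative, the cone $\{W\in(\mathcal K_N^4)^*\mid R\bullet W=0\}$ is generated by the fourth powers of these product vectors. Its image under $\pi$ is $\mathcal M_{\mathbf n}$. □

Now let $\mathbf n=(2,2)$. Putting $x^{(1)}=(1,s)$ and $x^{(2)}=(1,t)$, we identify $\mathcal A$ with a polynomial

$$
f(s,t)=a(s)+2b(s)t+c(s)t^2,\qquad\deg a,\deg b,\deg c\le2.
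$$

The edges of the square $\Delta_2\times\Delta_2$ correspond to $s\in\{0,\infty\}$ and $t\in\{0,\infty\}$. Let $\mathcal Q$ be the cone of sums of squares of bi-linear forms, which is a linear image of the $4\times4$ semidefinite cone. For a vertex $v$ of the square, let $\mathcal F_v$ consist of the elements of $\mathcal P_{(2,2)}$ that vanish at $v$.

For $v=(\infty,\infty)$, the cone $\mathcal F_v$ consists of the cubics in $(s,t)$ that are nonnegative on $\mathbb R_+^2$ and have no $s^3$ or $t^3$ term. By symmetry, each $\mathcal F_v$ is therefore a linear section of $\mathcal K_3^3$.

**Theorem 2.2.** *We have $\mathcal P_{(2,2)}=\mathcal Q+\sum_v\mathcal F_v$. In particular, $\operatorname{ord}(2,2)\le3$.*

*Proof.* Denote the right side by $\mathcal C$. It is closed, being a sum of closed subcones of a closed pointed cone. By Straszewicz's theorem [15, Theorem 18.6], it suffices to show that $f\in\mathcal C$ whenever $f$ spans an exposed ray of $\mathcal P_{(2,2)}$. Let $Z$ be the zero set of such an $f$ in the square. The exposing functional is a nonnegative combination of evaluations at points of $Z$. Hence every element of $\mathcal P_{(2,2)}$ vanishing on $Z$ is a multiple of $f$.

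We first dispose of three easy cases.

- If $Z$ contains a vertex, then $f\in\mathcal C$.
- If $|Z|\le3$, a nonzero bi-linear form vanishes on $Z$, and $f$ is a multiple of its square.
- Suppose that $f=\varphi(s)\psi(t)$, with both factors nonnegative on $\mathbb R_+$. Each factor is a square plus a nonnegative multiple of its variable, so $f\in\mathcal C$. This covers the case where $f$ vanishes on a line $s=s_1>0$ or $t=t_1>0$.

Assume that none of these holds. Then each edge contains at most one zero.

*Case 1: there are two interior zeros.* After exchanging $s$ and $t$ if necessary, their first coordinates $s_1,s_2$ are distinct. Put $\delta=ac-b^2$. The nonzero quadratic $f(s_i,\cdot)$ has a positive double root, so $b(s_i)<0$ and $\delta(s_i)=0$. Nonnegativity of $f$ gives $\delta\ge0$ wherever $s>0$ and $b(s)<0$. Hence $\delta=\gamma(s-s_1)^2(s-s_2)^2$ with $\gamma\ge0$.

If $\gamma>0$, the matrix $\begin{pmatrix}a&b\\b&c\end{pmatrix}$ has rank one at $s_1,s_2$ and is positive definite for all other $s\in[0,\infty]$. At $\infty$ this refers to the leading coefficients. Then $|Z|=2$, which was excluded.

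So $ac=b^2$. If $a$ has two distinct complex roots, then $b$ and $c$ are multiples of $a$, and $f$ is a product as above. Otherwise $a$ and $c$ are squares, and $f$ is the square of a bi-linear form.

*Case 2: there is at most one interior zero.* Then two opposite edges contain zeros, say $t=0$ and $t=\infty$. Thus $a=\lambda^2$ and $c=\mu^2$, where $\lambda,\mu$ are affine functions with positive roots. Moreover $b\ge-|\lambda\mu|$ on $\mathbb R_+$. For $\epsilon=\pm1$,

$$
f=(\lambda-\epsilon\mu t)^2+2t(b+\epsilon\lambda\mu),
$$

and the last term vanishes at the vertices. It suffices to find $\epsilon$ with $b+\epsilon\lambda\mu\ge0$ on $\mathbb R_+$.

Suppose that $(s_1,t_1)$ is an interior zero. Then $|\lambda|=|\mu|t_1$ and $b=-|\lambda\mu|$ at $s_1$. Since $f(s_1,\cdot)\not\equiv0$, we have $\lambda(s_1)\mu(s_1)\ne0$; let $\epsilon$ be its sign. The quadratic $b+\epsilon\lambda\mu$ has a local minimum with value zero at $s_1$, so it is nonnegative.

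If there is no interior zero, all four edges contain zeros. The constant and leading coefficients of $\lambda\mu$ have a common sign $\epsilon$. The zeros on the edges $s=0$ and $s=\infty$ give $b+\epsilon\lambda\mu=\beta s$ for a constant $\beta$. Evaluation at the root of $\lambda$ gives $\beta\ge0$. □

## 3 Reduction to Copositive Forms in Monomials

Let $T$ be a copositive form on $\mathbb R^E$, and let $\omega$ be a linear functional on the weights. The sum of the monomials of $T$ whose weights minimize $\omega$ is again copositive. Indeed, it is the leading term of $T((\lambda^{\omega(e)}z_e)_e)$ as $\lambda\downarrow0$. We call it an *initial part* of $T$.

The following lemma is where orders two and three differ from order four.

**Lemma 3.1.** *Let $T$ be a form of degree two or three on $\mathbb R^E$.*

(a) *Let $V$ be a subspace spanned by strictly positive zeros of $T$. If $T\ge0$ on $V\cap\mathbb R_+^E$, then $T=0$ on $V$. If $T$ is copositive, then also $\nabla T=0$ on $V$.*

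(b) *If $T$ is copositive and $\widehat T=0$, then $T=0$.*

(c) *If $T$ is copositive, all its weights lie in the Newton polytope of $\widehat T$.*

(d) *A copositive quadratic form with a strictly positive zero is positive semidefinite.*

*Proof.* (a) On the line through two distinct strictly positive zeros in $V$, the form $T$ is a polynomial of degree at most three with two double roots. It therefore vanishes on that line. So the strictly positive zeros in $V$ form a convex cone, which has interior points relative to $V$. Thus $T=0$ on $V$. If $T$ is copositive, these points are local minimizers in $\mathbb R^E$, so the polynomial map $\nabla T$ also vanishes on $V$.

(b) The vectors $\xi^E$ span $\mathbb R^E$, so (a) applies.

(c) Otherwise, separation gives a nonzero initial part $T'$ with $\widehat{T'}=0$. This contradicts (b).

(d) At such a zero $u$ the gradient vanishes. Hence $\lambda^2T(z)=T(u+\lambda z)\ge0$ for every $z$ and small $\lambda$. □

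Next we need a standard asymptotic property of semialgebraic functions, whose proof we include. Let

$$
\tau=\tau(m)=\left(2^{-m},2^{-m^2},\dots,2^{-m^q}\right),\qquad m\to\infty.
$$

For every nonzero $e\in\mathbb Q^q$, the sequence $\tau^e$ tends to $0$ or to $\infty$. Only this property is used in the next lemma, so it also holds with $\tau^{-1}$ in place of $\tau$.

**Lemma 3.2.** *Let $g:\mathbb R_{++}^q\to\mathbb R$ be semialgebraic.*

(a) *The sequence $g(\tau\xi)$ has a limit in $[-\infty,\infty]$ that does not depend on $\xi$.*

(b) *Either $g$ is negligible, meaning that for each $\xi$ we have $g(\tau\xi)=0$ for large $m$, or there are $c\ne0$ and an exponent $e\in\mathbb Q^q$ such that $g(\tau\xi)/\tau^e\to c\xi^e$ for all $\xi$.*

(c) *Only finitely many exponents occur when $g$ ranges over a semialgebraic family.*

*Proof.* Along $\tau\xi$, a nonzero polynomial is asymptotic to one of its terms, and this term does not depend on $\xi$. Hence each semialgebraic set either eventually contains $\tau\xi$ for every $\xi$, or eventually misses $\tau\xi$ for every $\xi$. Applying this to the sets $\{g>\alpha\}$ proves (a).

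If $g$ is not negligible, the same observation shows that $g(\tau\xi)$ is eventually nonzero. Take a nontrivial identity $\sum_iP_i(\xi)g(\xi)^i=0$ with polynomials $P_i$. By (a), the ratios of its nonzero terms have limits. Since the terms sum to zero, two of them, with indices $i\ne j$, have a ratio with a finite nonzero limit. Let $a_i,a_j$ be the dominant exponents of $P_i,P_j$, and put $e=(a_j-a_i)/(i-j)$. Then (a), applied to $g(\xi)/\xi^e$, gives a finite nonzero limit $c$. This proves (b).

In a semialgebraic family the identities can be chosen of bounded degree, which proves (c). □

For a finite set $S\subset\mathbb N^q$, let $\mathcal P(S)$ be the cone of polynomials with exponents in $S$ that are nonnegative on $\mathbb R_+^q$. Setting $x_1^{(k)}=1$ for every $k$ identifies $\mathcal P_{\mathbf n}$ with such a cone.

**Theorem 3.3.** *Suppose that $\mathcal P(S)$ has a representation of order $r\in\{2,3\}$. Then there is a finite set $E\subset\mathbb Q^q$ such that every $f\in\mathcal P(S)$ equals $\widehat T$ for some copositive form $T$ of degree $r$ on $\mathbb R^E$.*

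*Proof.* Let $C$ be the one of $\mathcal P(S)$ and $\mathcal P(S)^*$ that is the closure of $\pi(\mathcal K\cap\mathcal L)$. Let $f\in\mathcal P(S)$ and $u,v\in\mathbb R^q_{++}$. Evaluation at $u$ belongs to $\mathcal P(S)^*$, the polynomial $f(v\,\cdot)$ belongs to $\mathcal P(S)$, and their pairing is $f(uv)$. This is symmetric in $u$ and $v$. In either case we thus have polynomial maps with

$$
\phi(u)\in C,\qquad\chi(v)\in C^*,\qquad\phi(u)\bullet\chi(v)=f(uv).
$$

The maps chosen in Steps 1 and 2 can be taken semialgebraic, jointly in $f$ and their argument, by definable choice [9, Chapter 6].

*Step 1: an asymptotic factorization.* Choose $W(u)\in\mathcal K\cap\mathcal L$ with

$$
\|\pi W(u)-\phi(u)\|\le\frac{u_1}{1+\|\chi(u^{-1})\|}.
$$

The vector $\pi^\top\chi(v)$ lies in $(\mathcal K\cap\mathcal L)^*$, which is the closure of $\mathcal K^*+\mathcal L^\perp$. So we can choose $B(v)\in\mathcal K^*$ with

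$$
\operatorname{dist}\left(\pi^\top\chi(v)-B(v),\,\mathcal L^\perp\right)\le\frac{v_1^{-1}}{1+\|W(v^{-1})\|}.
$$

It follows that

$$
|W(u)\bullet B(v)-f(uv)|\le u_1\frac{1+\|\chi(v)\|}{1+\|\chi(u^{-1})\|}+v_1^{-1}\frac{1+\|W(u)\|}{1+\|W(v^{-1})\|}.
$$

Put $u=\tau\xi$ and $v=\tau^{-1}\xi'$. Both fractions stay bounded by Lemma 3.2(b), while $u_1$ and $v_1^{-1}$ tend to zero. Therefore

$$
W(\tau\xi)\bullet B(\tau^{-1}\xi')\to f(\xi\xi').\tag{3.1}
$$

*Step 2: separation of the blocks.* Consider a factor of $\mathcal K$ that is not semidefinite. One of the corresponding components of $W(u)$ and $B(v)$ is completely positive. By Carathéodory's theorem it is a sum of a bounded number of powers $w_i^{\otimes k}$ with $w_i\ge0$. The other component is a copositive form $G$, and the factor contributes $\sum_iG(w_i)$ to the pairing.

A semidefinite factor is treated in the same way, by writing each vector as a difference of two nonnegative vectors. An additional coordinate equal to one raises the degree from $k$ to $r$. Collecting the factors, we obtain

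$$
W(u)\bullet B(v)=G_v(w(u))+G'_u(w'(v)),
$$

where $w,w'\ge0$, and $G_v,G'_u$ are copositive forms of degree $r$.

For fixed $\zeta$, apply Lemma 3.2(a) to $u\mapsto G_{\zeta/u}(w(u))$. It shows that the first summand at $(\tau\xi,\tau^{-1}\xi')$ has a limit $g(\xi\xi')$ depending only on $\xi\xi'$. This limit is finite, by (3.1) and the nonnegativity of both summands. Taking one of $\xi,\xi'$ to be the all-ones vector gives

$$
G_{\tau^{-1}}(w(\tau\xi))\to g(\xi),\qquad G'_\tau(w'(\tau^{-1}\xi))\to f(\xi)-g(\xi).
$$

It suffices to represent $g$ with exponents from a finite set independent of $f$. The same argument with $\tau^{-1}$ then represents $f-g$, and we add the two forms.

*Step 3: passage to the limit.* By Lemma 3.2(c), the exponents of all linear combinations of the components of $w$, for all $f$, lie in one finite set. Fix $f$, and let $E$ be the subset that occurs for this $f$. For each $e\in E$, choose a linear combination $b_e$ with $b_e(\tau\xi)/\tau^e\to\xi^e$.

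Subtracting leading terms repeatedly, we write each component as

$$
w_i=\sum_{e\in E}c_{ie}b_e+\text{a negligible function}.
$$

Since $w_i\ge0$, either all $c_{ie}$ vanish, or the nonzero coefficient with the dominant $\tau^e$ is positive. Define

$$
T_m(z)=G_{\tau^{-1}}\left(\Big(\sum_{e\in E}c_{ie}\tau^ez_e\Big)_i\right).
$$

For every fixed $z>0$, we then have $T_m(z)\ge0$ for large $m$. Moreover, the vectors $z_m(\xi)=(b_e(\tau\xi)/\tau^e)_e$ satisfy

$$
z_m(\xi)\to\xi^E,\qquad T_m(z_m(\xi))\to g(\xi).
$$

If $(T_m)$ were unbounded, a subsequence of $T_m/\|T_m\|$ would converge to a nonzero copositive form $T$ with $\widehat T=0$. This contradicts Lemma 3.1(b). Hence a subsequence of $(T_m)$ converges to a copositive form $T$ with $\widehat T=g$. □

We will apply the theorem to polynomials in only some of the variables. Setting the other variables equal to one, and identifying those $z_e$ whose monomials then coincide, preserves copositivity.

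## 4 Lower Bound for Matrix Reformulations

For $0<\kappa\le1$, let

$$
w=s+t-1,\qquad f_\kappa(s,t)=w^2+2\kappa\,st\,w+\kappa^2st.\tag{4.1}
$$

This polynomial has degree two in each variable. On $\mathbb R_+^2$ it is clearly nonnegative where $w\ge0$. Where $w<0$ we have $st\le1$, so

$$
f_\kappa=(w+\kappa st)^2+\kappa^2st(1-st)\ge0.
$$

The next proof uses the irreducibility of Fermat curves, as does the analysis of the Horn form recalled in [3, Example 3.4].

**Proposition 4.1.** *Let $E\subset\mathbb Q^2$ be finite. For all sufficiently small $\kappa>0$, there is no copositive quadratic form $Q$ on $\mathbb R^E$ with $\widehat Q=f_\kappa$.*

*Proof.* Suppose that such forms $Q_\kappa$ exist for a sequence $\kappa\to0$. We may assume that $E$ contains $(0,0)$, $(1,0)$ and $(0,1)$. Let

$$
E'=\{(\alpha,\beta)\in E\mid0\le\alpha,\beta\le1,\ \alpha+\beta\le3/2\}.
$$

By Lemma 3.1(c), no square $z_e^2$ with $e\notin E'$ occurs in $Q_\kappa$. Copositivity then forces every monomial containing such a $z_e$ to have a nonnegative coefficient. Thus $Q_\kappa=Q'_\kappa+N_\kappa$, where $Q'_\kappa$ is a copositive form on $\mathbb R^{E'}$ and $N_\kappa$ has nonnegative coefficients.

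On the open segment $\Gamma=\{s,t>0,\ w=0\}$, both $\widehat{Q'_\kappa}$ and $\widehat{N_\kappa}$ lie between $0$ and $\kappa^2$. Evaluation at $(1/2,1/2)$ shows that the coefficients of $N_\kappa$ are $O(\kappa^2)$.

Let $V$ be the span of the vectors $(s,t)^{E'}$ with $(s,t)\in\Gamma$, and choose a basis $(v_i)$ among these vectors. Choose $\delta>0$ such that all $v_i\pm\delta v_j$ are nonnegative. Then

$$
2\delta|Q'_\kappa(v_i,v_j)|\le Q'_\kappa(v_i)+\delta^2Q'_\kappa(v_j)=O(\kappa^2).
$$

Hence the restriction of $Q'_\kappa$ to $V$ is $O(\kappa^2)$.

We claim that $V$ is the hyperplane on which $n(z)=z_{(1,0)}+z_{(0,1)}-z_{(0,0)}$ vanishes. Let $D$ be a common denominator of $E'$. A linear form vanishing on $V$ gives a polynomial in $\sigma=s^{1/D}$ and $\theta=t^{1/D}$ of degree at most $D$ in each variable. This polynomial vanishes on an arc of the irreducible curve $\sigma^D+\theta^D=1$. It is therefore a constant multiple of $\sigma^D+\theta^D-1$, which proves the claim.

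Consequently $Q_\kappa=nL_\kappa+O(\kappa^2)$ for some linear form $L_\kappa$ on $\mathbb R^{E'}$. Coefficientwise,

$$
f_\kappa=w\widehat{L_\kappa}+O(\kappa^2).
$$

All terms of $w\widehat{L_\kappa}$ have total degree at most $5/2$. So the coefficient of $s^2t$ in $f_\kappa$ is $O(\kappa^2)$. That coefficient equals $2\kappa$, a contradiction. □

**Theorem 4.2.** *If $d\ge2$, then $\operatorname{ord}(\mathbf n)\ge3$.*

*Proof.* Take $s$ from the first block and $t$ from the second. Then every $f_\kappa$ belongs to $\mathcal P_{\mathbf n}$, and Theorem 3.3 and Proposition 4.1 exclude order two. □

## 5 Lower Bound for Third Order Reformulations

The family (4.1) is cubic, so a different example is needed. Throughout this section $\{j,k,l\}=\{1,2,3\}$. Put

$$
\ell_1=s-1,\qquad\ell_2=4-2s,\qquad\ell_3=s-3,\qquad u_k=\ell_k(s)y_k,
$$

$$
h(s,y)=u_1^2+u_2^2+u_3^2-2(u_1u_2+u_1u_3+u_2u_3).\tag{5.1}
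$$

Since $\ell_1+\ell_2+\ell_3=0$, for each $s$ some product $\ell_k\ell_l$ is nonpositive. The identity $h=(u_k+u_l-u_j)^2-4u_ku_l$ then shows that $h\ge0$ for $y\ge0$.

Let $J_1=(2,3)$, $J_2=(3,\infty)$ and $J_3=(1,2)$. On $J_j$, the functions $\ell_k,\ell_l$ have the same sign and $\ell_j$ has the opposite sign. The restriction $h|_{y_j=0}=(u_k-u_l)^2$ vanishes on

$$
\Gamma_j=\{(s,y)\mid s\in J_j,\ y>0,\ u_k=u_l\}.
$$

As for the Horn form [11], the zeros on different faces will be incompatible. They force a representing form to keep one sign when some $y_k$ is made negative, whereas $h$ then takes both signs.

We work with $E=\Lambda\times H$, where $\Lambda\subset\mathbb Q$ and $H\subset\mathbb Q^3$ are finite. The variable $z_{\sigma,\eta}$ stands for $s^\sigma y^\eta$. We use the following terms.

- Elements of $H$ are *rows*. A *class* is an equivalence class of rows modulo $\mathbb Z^3$.
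- For a class $C$, the vector $z_C$ is obtained from $z$ by setting all rows outside $C$ to zero. We put $T^C(z)=T(z_C)$.
- $V_j$ is the span of the vectors $(s,y)^E$ with $(s,y)\in\Gamma_j$.
- $\nu_\eta^k$ is the vector with entries $(k^\sigma)_{\sigma\in\Lambda}$ in row $\eta$ and zeros elsewhere. Note that $k$ is the root of $\ell_k$.
- The *$y$-weight* of a monomial is the sum of its rows. We let $T_{j,\alpha}$ be the sum of the monomials of $T$ whose $y$-weight has $j$-th coordinate $\alpha$, and put $T_j=T_{j,0}$.

A finite linear combination of rational powers of $s$ is analytic on $(0,\infty)$. Unless it is zero, it has finitely many positive roots.

**Lemma 5.1.** *Let $C$ be a class.*

(a) *If $v\in V_j$, then $v_C\in V_j$.*

(b) *If $\eta$ maximizes $\eta_k$ over $C$, then $\nu_\eta^k\in V_j$ for both $j\ne k$.*

*Proof.* A linear form vanishing on $V_j$ corresponds to a function $\sum_\eta p_\eta(s)y^\eta$ vanishing on $\Gamma_j$. On $\Gamma_j$ the variables $y_j,y_l$ are free, and $y_k=\rho(s)y_l$ with $\rho=\ell_l/\ell_k$. So the sum over the rows with prescribed values of $\eta_j$ and $\eta_k+\eta_l$ satisfies

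$$
\sum p_\eta(s)\rho(s)^{\eta_k}=0\qquad(s\in J_j).
$$

Group these rows by the fractional part $\vartheta$ of $\eta_k$. Each group contributes $\rho^\vartheta$ times a function meromorphic on $(0,\infty)$. An endpoint of $J_j$ is a simple zero or pole of $\rho$. At that endpoint, nonzero contributions of different groups would have different orders modulo one. Hence each group contributes zero. Every group lies within one class, so the restriction of the linear form to $C$ also vanishes on $V_j$. This proves (a).

For each group, the identity $\sum p_\eta\rho^{\eta_k-\vartheta}=0$ extends meromorphically to $(0,\infty)$. The rows in a group have distinct coordinates $\eta_k$, and $\rho$ has a pole at $s=k$. Thus $p_\eta(k)=0$ for the row of the group with the largest $\eta_k$. Since $p_\eta(k)$ is the value of the linear form at $\nu_\eta^k$, (b) follows. □

Call a copositive form $T$ of degree two or three *admissible* if its $y$-weights lie in the triangle $2\Delta_3$ and $\widehat{T_j}=0$ on $\Gamma_j$ for each $j$. Then $T_j$ is zero or an initial part, so it is copositive. By Lemma 3.1(a),

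$$
T_j=0\quad\text{and}\quad\nabla T_j=0\quad\text{on }V_j.\tag{5.2}
$$

By Lemma 5.1(a), every $T^C$ is admissible as well. Deleting rows that do not occur in $T$ also preserves admissibility; $V_j$ then refers to the smaller set of rows.

Call an admissible form *reduced* if $H$ is a single class, every row occurs in the form, and all $y$-weights are integral. Every integral point of $2\Delta_3$ has a zero coordinate. So each monomial of a reduced form belongs to some $T_j$.

**Lemma 5.2.** *Let $T$ be a copositive form of degree two or three with $y$-weights in $2\Delta_3\cap(\theta+\mathbb Z^3)$, where $0\ne\theta\in[0,1)^3$. If $\widehat{T_{j,\theta_j}}$ vanishes on $\Gamma_j$, then $T_{j,\theta_j}=0$. If this holds for every $j$, then $T=0$.*

*Proof.* We may assume that $T\neq0$. The coordinates of $\theta$ then sum to two or to one. In the first case the only possible $y$-weight is $\theta$. In the second case the possible $y$-weights are $\theta$ plus a unit vector.

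The form $T_{j,\theta_j}$ is zero or an initial part. Therefore $\widehat{T_{j,\theta_j}}$ equals $y^\theta\varphi(s)$ or $y^\theta(\varphi_k(s)y_k+\varphi_l(s)y_l)$, with nonnegative coefficient functions. Vanishing on $\Gamma_j$ forces these functions to vanish on $J_j$, and hence identically. Lemma 3.1(b) gives $T_{j,\theta_j}=0$. Finally, every possible $y$-weight agrees with $\theta$ in some coordinate. □

**Lemma 5.3.** *Let $T\ne0$ be a reduced form of degree $r$. Suppose that, for some $k$ and some $M>1/r$, all rows satisfy $\eta_k\in\{M-1,M\}$. Then there is a row $\eta$ with $\eta_k=M$ such that $\nabla T(\nu_\eta^k)=0$, but $T$ is not invariant under translations along $\nu_\eta^k$.*

*Proof.* Let $\eta$ be any row with $\eta_k=M$. The partial derivative of $T$ at $\nu_\eta^k$ with respect to a variable in row $\eta'$ involves only monomials of $y$-weight $\omega=(r-1)\eta+\eta'$. If there are such monomials, then $\omega$ is an integral point of $2\Delta_3$ with $\omega_k\ge rM-1>0$. So $\omega_j=0$ for some $j\ne k$, and the derivative equals that of $T_j$. It vanishes by (5.2) and Lemma 5.1(b). Thus $\nabla T(\nu_\eta^k)=0$ for all these rows.

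Next we determine $\widehat T$. As the $y$-weights are integral, we may write $\widehat T=\sum_{a,b=1}^3g_{ab}(s)y_ay_b$ with $g_{ab}=g_{ba}$. For $s\in J_j$, the restriction of $\widehat T$ to $y_j=0$ is a copositive binary quadratic form that vanishes where $u_k=u_l$. It is therefore a multiple of $(u_k-u_l)^2$, that is,

$$
\frac{g_{kk}}{\ell_k^2}=\frac{g_{ll}}{\ell_l^2}=-\frac{g_{kl}}{\ell_k\ell_l}.
$$

This holds for every ordering $(j,k,l)$ of the indices. By analyticity the identities extend to all $s>0$ other than $1,2,3$. Hence $\widehat T=\varphi(s)h$ with $\varphi\ge0$. By Lemma 3.1(b), $\varphi$ is positive outside a finite set.

Return to the index $k$ of the statement. Choose $s\in J_k$ with $\varphi(s)>0$, and put

$$
y_j=1/|\ell_j|,\qquad y_l=1/|\ell_l|,\qquad y_k=-\lambda/|\ell_k|,\qquad\lambda>0.
$$

Then $h=\lambda^2-4\lambda$. So $\widehat T$, as a polynomial in $y$, takes both signs in the region where $y_k$ alone is negative.

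Suppose now that $T$ is invariant along $\nu_\eta^k$ for every row with $\eta_k=M$. For $s>0$ and $y>0$, let $z$ be obtained from $(s,y)^E$ by changing the signs in these rows. Adding large multiples of the vectors $\nu_\eta^k$ makes $z$ nonnegative, so $T(z)\ge0$.

On the other hand, a monomial of $y$-weight $\omega$ has exactly $\omega_k-r(M-1)$ factors from these rows. Therefore

$$
T(z)=(-1)^{r(M-1)}\,\widehat T(s,y'),
$$

where $y'$ is $y$ with its $k$-th coordinate negated. The right side takes both signs, a contradiction. □

**Lemma 5.4.** *Every admissible quadratic form $Q$ satisfies $Q_1=Q_2=Q_3=0$.*

*Proof.* Each $Q_j$ is positive semidefinite by Lemma 3.1(d). If $Q_j\ne0$, it contains the square of some variable. Let $C$ be the class of that variable. Then $Q^C$ is admissible and $(Q^C)_j\ne0$. Its $y$-weights lie in one coset of $\mathbb Z^3$, and Lemma 5.2 shows that they are integral. After deleting unused rows, $Q^C$ is a nonzero reduced form.

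Each monomial of $Q^C$ belongs to one of the positive semidefinite forms $(Q^C)_i$. So each variable that occurs also occurs squared. Hence $2\eta\in2\Delta_3\cap\mathbb Z^3$ for every row. Since the rows form one class, either $\eta_1\in\{0,1\}$ for all rows, or $\eta_1=1/2$ for all rows.

Lemma 5.3 now applies with $k=1$ and with $M=1$ or $M=3/2$. But a quadratic form is invariant along every vector at which its gradient vanishes. This is a contradiction. □

The next lemma passes from cubic forms to quadratic forms by differentiation.

**Lemma 5.5.** *Let $T$ be an admissible cubic form, $C$ a class, and $\nu$ a vector supported on one row. If $Q(z)=T(\nu,z_C,z_C)$ is copositive, then $T_j(\nu,z_C,z_C)\equiv0$ for every $j$.*

*Proof.* Let $\eta^*$ be the row of $\nu$, and relabel each row $\eta$ as $\eta+\eta^*/2$. This multiplies $(s,y)^E$ by a positive scalar, so it does not change the spaces $V_j$. After relabelling, the $y$-weights of $Q$ lie in $2\Delta_3$, and $Q_j(z)=T_j(\nu,z_C,z_C)$. This form vanishes on $V_j$ by (5.2) and Lemma 5.1(a). Thus $Q$ is admissible, and Lemma 5.4 applies. □

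**Proposition 5.6.** *There is no finite set $E\subset\mathbb Q^3$ and copositive cubic form $T$ on $\mathbb R^E$ such that $h(s,1,y_2,y_3)=T((s,y_2,y_3)^E)$.*

*Proof.* Suppose otherwise. Replace $(y_2,y_3)$ by $(y_2/y_1,y_3/y_1)$, and multiply every monomial by $y_1^{2/3}$. After enlarging $E$ to a product $\Lambda\times H$, we obtain $h=\widehat T$ with

$$
\eta_1+\eta_2+\eta_3=2/3\qquad\text{for all }\eta\in H.\tag{5.3}
$$

By Lemma 3.1(c), the form $T$ is admissible.

*Step 1: $T_{j,\alpha}$ vanishes on $V_j$ for every $\alpha<1$.* Otherwise take the least $\alpha<1$ for which this fails. For $v\in V_j$ with $v\ge0$, copositivity gives $\sum_\beta\lambda^\beta T_{j,\beta}(v)\ge0$ for all $\lambda>0$. Letting $\lambda\downarrow0$, we get $T_{j,\alpha}(v)\ge0$.

The function $\widehat{T_{j,\alpha}}$ is the part of $h$ of degree $\alpha$ in $y_j$. It equals $(u_k-u_l)^2$ for $\alpha=0$ and is zero otherwise, so it vanishes on $\Gamma_j$. Lemma 3.1(a) now gives $T_{j,\alpha}=0$ on $V_j$, a contradiction.

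*Step 2: $T^C\ne0$ for some class $C$.* Suppose that all $T^C$ vanish. For every $C$, every $e\in E$ and every $z\ge0$,

$$
0\le T(z_C+\lambda\mathbf 1_e)=3\lambda T(\mathbf 1_e,z_C,z_C)+O(\lambda^2)\qquad(\lambda\downarrow0).
$$

So $T(\mathbf 1_e,z_C,z_C)$ is copositive. By Lemma 5.5, no monomial of $T_j$ contains a repeated variable. A copositive form with this property has nonnegative coefficients. Since $T_j$ has a strictly positive zero, we get $T_j=0$. This contradicts $\widehat{T_j}=(u_k-u_l)^2$.

*Step 3: a reduced cubic form.* Fix a class $C$ with $F=T^C\ne0$. By Step 1 and Lemma 5.1(a), the forms $F_{j,\alpha}$ vanish on $V_j$ for $\alpha<1$. The $y$-weights of $F$ lie in one coset of $\mathbb Z^3$, so they are integral by Lemma 5.2. After deleting unused rows, $F$ is reduced. It has the following property:

(∗) *If $\nu\ge0$ is supported on one row and $\nabla F(\nu)=0$, then $F$ is invariant along $\nu$.*

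Indeed, in this case $F(z+\lambda\nu)=F(z)+3\lambda F(\nu,z,z)$. Letting $\lambda\to\infty$ shows that $F(\nu,z,z)$ is copositive. Lemma 5.5 gives $F_j(\nu,z,z)\equiv0$ for every $j$. Each monomial of $F$ belongs to some $F_j$, and therefore $F(\nu,z,z)\equiv0$.

*Step 4: the rows of $F$.* Applying (∗) to $\nu=\mathbf 1_e$, we see that every variable occurring in $F$ occurs in some monomial with exponent at least two. Let $\mu_k$ and $M_k$ be the least and greatest values of $\eta_k$ over the rows. Since all $y$-weights lie in $2\Delta_3$,

$$
2M_k+\mu_k\le2,\qquad2\mu_k+M_k\ge0.
$$

These inequalities imply $-2/3\le\mu_k\le M_k\le4/3$.

The rows form one class and the $y$-weights are integral, so $3\eta\in\mathbb Z^3$ for each row. By (5.3), the coordinates of $3\eta$ sum to two. Hence there is a $k$ with $3\eta_k\not\equiv1\pmod3$, and the same $k$ works for all rows. For this $k$, either all rows satisfy $\eta_k\in\{0,1\}$, or all rows satisfy $\eta_k\in\{-1/3,2/3\}$.

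Lemma 5.3 applies with $r=3$ and with $M=1$ or $M=2/3$. Its conclusion contradicts (∗). □

**Theorem 5.7.** *If $d\ge2$ and $\mathbf n\ne(2,2)$, then $\operatorname{ord}(\mathbf n)=4$.*

*Proof.* If $d=2$, then $n_2\ge3$; take $s$ from the first block and $y_2,y_3$ from the second. If $d\ge3$, take $s,y_2,y_3$ from three different blocks. In both cases $h(s,1,y_2,y_3)$ has degree at most two in each block, so it belongs to $\mathcal P_{\mathbf n}$. Theorem 3.3 and Proposition 5.6 exclude order three, and Proposition 2.1 gives order four. □

Together with the case $d=1$, Theorems 2.2, 4.2 and 5.7 prove Theorem 1.2. The same examples show that the orders of the tensor cones themselves cannot be lowered.

**Corollary 5.8.** *For $N\ge3$, the cone $\mathcal K_N^3$ has no representation of order two. For $N\ge4$, the cone $\mathcal K_N^4$ has no representation of order three.*

*Proof.* After dehomogenization both cones have the form $\mathcal P(S)$. The first contains all $f_\kappa$, and the second contains $h(s,1,y_2,y_3)$. Apply Theorem 3.3 with Propositions 4.1 and 5.6. □

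## 6 Final Remarks

We have determined, for every format, the least tensor order of an exact linear copositive reformulation of StMQP in the sense of Definition 1.1. In particular, the linear completely positive relaxation in [12] cannot be made exact for all data by adding a fixed finite system of auxiliary variables and linear, semidefinite or copositive matrix constraints. In the format $(2,2)$, one semidefinite matrix of size four and four copositive $3\times3\times3$ tensors suffice. For all larger formats, fourth order tensors are necessary and sufficient.

The lower bounds concern exactness for all data. They do not restrict approximation to a fixed accuracy, or reformulations whose size depends on the instance. It would be interesting to know how fast the size of a third order reformulation must grow as the permitted error tends to zero. Another question is the least order for forms of higher degree on products of simplices. A first case is the cone of copositive ternary quartics. It contains the family (4.1), so its order is three or four, but our arguments do not decide which.
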